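# Branching vs Best-of-$N$: A Sixth-Root Law for Gradually Revealed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping rules for Best-of-$N$ sampling decide how many responses to draw, but they draw each one from scratch. We study the unknown-distribution problem in which a policy may also resume generation from any prefix of an earlier response, while seeing only the rewards of complete responses. We consider all generators of length $H$ whose reward, of variance $\sigma^2$, is *revealed gradually*. This means that no token increases the conditional variance, tokens move the conditional mean by order at most $\epsilon$ until half the variance is resolved, and conditional central fourth moments are $O(\sigma^4)$. No independence or parametric form is assumed. Up to factors polylogarithmic in $N$ and $H$, the largest improvement over the mean reward that $N$ generations can guarantee is
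$$\sigma\cdot\min\Big\{\frac{\sigma}{\epsilon},\ \max\Big\{N^{1/6},\Big(\frac{N\sigma^2}{H\epsilon^2}\Big)^{1/4}\Big\}\Big\}.$$
The impossibility half requires $H\epsilon^2/\sigma^2$ and the moment bound to exceed absolute constants. For long responses the optimal exponent is $1/6$, and it is attained by choosing branch points from the variance that remains. For conditionally Gaussian rewards with sufficiently small steps, $\log^3 n\cdot\operatorname{polylog}H$ generations match every from-scratch rule that uses $n$, including Best-of-$n$ and Weitzman's rule.

## 1 Introduction

Best-of-$N$ sampling draws $N$ responses from a large language model (LLM) and keeps the one that a reward model prefers. Kalayci, Raman and Dughmi (2025) treat it as a Pandora's Box problem with an unknown reward distribution. Their algorithm learns a stopping threshold while it samples, and it saves 15–35% of the generations in their experiments. They close by asking whether optimal stopping can also tell a tree search when to expand and when to backtrack.

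Much more is at stake in that question. Their benchmark, Weitzman's rule, starts every response from the prompt. With Gaussian rewards, no such rule gains more than $\sqrt{2\log N}$ standard deviations from $N$ generations. A policy that keeps good prefixes can instead accumulate many small improvements. This is known when tokens make independent Gaussian contributions of known sizes (Addario-Berry and Maillard, 2018). For an unknown generator, however, the tokens that matter can sit in different places in every response, and final rewards do not mark them. The policy has to learn where to branch.

We determine the cost of doing so. To gain $\lambda\sigma$, our policies accept about $\lambda^2$ stretches of text. Each stretch raises the expected reward by about $\sigma/\lambda$ and uses up about $\sigma^2/\lambda^2$ of the variance. Checking the rise takes about $\lambda^2$ generations. Checking the variance is harder, because a stretch can contain a *detour*, in which the expected reward falls and then recovers. A detour uses up variance and leaves no trace in the expected reward at the endpoints. One can scan the stretch for detours, or spend about $\lambda^4$ generations measuring the variance that is left. We show that the cheaper of these two checks is optimal.

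**Our Contributions.** Our results concern gradually revealed rewards (Definition 2) and policies that see rewards but not text. Rates hold up to polylogarithmic factors.

1. **A guarantee that is nearly free of response length.** Bisection on the remaining variance gains $\sigma\min\{N^{1/6},\sigma/\epsilon\}$. It needs only the parameters of the family. For conditionally Gaussian rewards with small steps, this is an exponential saving over Weitzman's rule.
2. **A matching impossibility result.** Once $H\epsilon^2/\sigma^2$ and the moment bound exceed absolute constants, no policy beats the better of bisection and scanning in the worst case. This covers arbitrary backtracking and arbitrary choices of branch points.
3. **An answer to the backtracking question for this family.** Both algorithms only ever discard the stretch under inspection. Revisiting an accepted prefix cannot improve the worst-case rate.

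### 1.1 Related Works

**Inference-Time Optimization.** Jacobson et al. (2026) add latency to adaptive Best-of-$N$. Li et al. (2026) branch from promising partial responses. In a two-stage Gaussian model they prove an advantage of order $\sqrt{\log N}$ over Best-of-$N$, which is a polynomial saving in generations. Golowich et al. (2026) and Zhu and Lu (2026) assume an approximate reward model for prefixes. Our policies have none.

**Rollouts and Branch Points.** Several ingredients of our algorithms are standard. These are valuing a prefix by sampled completions (Wang et al., 2024), selecting text block by block (Mudgal et al., 2024), and bisecting a response, which Luo et al. (2024) use to locate its first error. We bisect on the variance, which is monotone in our family even though the value is not.

**Search on Random Trees.** Pemantle (2009) and Addario-Berry and Maillard (2018) study search in trees with independent edge weights. The latter also show that leaf averages can replace internal values, using $H^{2+o(1)}$ queries to gain order $\sqrt H$ standard deviations. This is consistent with our rate when $H\epsilon^2/\sigma^2$ is bounded. Our contribution concerns what happens as that ratio grows. Like their lower bound, ours reveals extra information in a chosen order.

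**Pandora's Box and Optimal Stopping.** Weitzman (1979) solves search over independent boxes with known distributions. Index rules extend to boxes opened in stages; see Vu et al. (2026) and the references there. Those results assume known laws and observed intermediate states.

## 2 Preliminaries

### 2.1 Notation

Fix a prompt. A *generator* consists of an LLM $\pi$, which produces a response $y=(y_1,\dots,y_H)$ one token at a time, and a reward function $r(y)$. Tokens may come from any standard Borel space and may stand for sentences or reasoning steps. Shorter responses are padded. For a prefix $u$ of length $|u|$, define its *value* and *remaining variance* by
$$V(u)=\mathbb E[r(y)\mid u],\qquad s(u)=\operatorname{Var}(r(y)\mid u).$$
At the empty prefix these are $\mu$ and $\sigma^2$. We write $[x]_+=\max\{x,0\}$.

### 2.2 Branching and Best-of-$N$ Sampling

**Definition 1 (Branching policy).** In each *generation*, a policy selects a prefix of an earlier response, possibly the empty one. The LLM completes it with fresh randomness, and the policy sees the reward. The selection may depend on past rewards and on a private random seed. The policy's *gain* is the expectation of the largest reward seen, minus $\mu$.

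Best-of-$N$, Weitzman's rule and the algorithms of Kalayci et al. (2025) always select the empty prefix. We call such policies *flat*.

### 2.3 Gradually Revealed Rewards

Following Kalayci et al. (2025), we take the instance to be an unknown member of a known family.

**Definition 2 (Gradually revealed reward).** Let $0<\epsilon\le\sigma$. The family $\mathcal F(H,\sigma,\epsilon,K)$ consists of the generators of length $H$ and reward variance $\sigma^2$ for which the following hold almost surely. Here $u$ is a prefix and $u'$ is $u$ followed by one sampled token.

- **(G1)** $s(u')\le s(u)$.
- **(G2)** If $s(u)>\sigma^2/2$, then $\mathbb E[e^{\lambda(V(u')-V(u))}\mid u]\le e^{\lambda^2\epsilon^2/2}$ for all real $\lambda$.
- **(G3)** $\mathbb E[(r(y)-V(u))^4\mid u]\le K\sigma^4$.

The family contains sums of small independent token contributions. It also contains the same sums with arbitrary history-dependent pauses inserted. Half of the variance may be revealed abruptly, as when a reward model adds noise at the end.

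Some condition beyond (G2) and (G3) is needed. A $\pm\epsilon$ random walk frozen at $\pm1$ has small steps and bounded moments, but its reward never exceeds $1$.

## 3 Branching with Unknown Reward Distributions

### 3.1 Main Theoretical Result

Define
$$S=\frac{H\epsilon^2}{\sigma^2},\qquad L=\log(3NH),\qquad \Psi=\max\Big\{N^{1/6},\Big(\frac NS\Big)^{1/4}\Big\},\qquad \Phi=\min\Big\{\frac\sigma\epsilon,\Psi\Big\}.$$
About $\sigma^2/\epsilon^2$ tokens suffice to reveal the reward, so $S$ measures how sparse the influential tokens can be.

**Theorem 3 (Minimax gain from branching).** Let $\mathcal F=\mathcal F(H,\sigma,\epsilon,K)$ and $N\ge1$.

1. There is a policy, depending only on $(N,H,\sigma,\epsilon,K)$, that uses at most $N$ generations and has gain at least
$$\sigma\big(a\Phi/L^2-3\big)$$
on every generator in $\mathcal F$. The constant $a>0$ depends only on $K$.
2. Suppose that $K\ge26$ and $S\ge S_0$. There is a generator in $\mathcal F$ on which every policy that uses at most $N$ generations has gain at most
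$$C\sigma L^2\Phi.$$
The constants $S_0$ and $C$ are absolute.

The proof is in Appendix A. In words, for $\lambda$ up to about $\sigma/\epsilon$, gaining $\lambda\sigma$ takes about
$$\min\{S\lambda^4,\ \lambda^6\}$$
generations. The cost grows linearly with response length until $S\approx\lambda^2$, and after that it grows at most polylogarithmically.

### 3.2 Example: Conditionally Gaussian Rewards

**Corollary 4 (Exponential saving over flat policies).** Suppose that the reward is Gaussian conditionally on every prefix, and that no token lowers the remaining variance by more than $\epsilon^2$. There are absolute constants $a,C>0$ with the following property. If $n\ge2$ and
$$\sqrt{\log n}\le \frac{a\sigma}{\epsilon\log^2(3H)},$$
then a policy that knows only $(n,H,\sigma,\epsilon)$ and uses at most $C\log^3 n\,\log^{12}(3H)$ generations has gain at least $\sigma\sqrt{2\log n}$. No flat policy with $n$ expected generations has a larger gain.

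**Remark 5.** In the Pandora's Box objective each generation costs $c$, which we take to be small relative to $\sigma$. For these generators, Weitzman's rule earns $\mu+O(\sigma\sqrt{\log(\sigma/c)})$. If $\epsilon\le\sigma(c/\sigma)^{1/5}$, optimizing $N$ in Theorem 3(1) earns $\sigma(\sigma/c)^{1/5}$ above $\mu$, up to polylogarithmic factors and an additive $O(\sigma)$.

## 4 The Adaptive Algorithms

Both algorithms maintain an accepted prefix $u$ and try to extend it. We normalize $\sigma=1$. The parameter $\theta$ is the improvement sought in one round. Both algorithms run for $m=\lfloor a_1/(L\theta^2)\rfloor$ rounds, where $a_1$ is a small constant. Every estimate uses fresh completions of the prefixes involved.

### 4.1 Bisection on the Remaining Variance

> **Algorithm 1: Bisect.** Let $w=\lceil2\log(4/\theta)\rceil$. Start with $u$ empty and repeat $m$ times:
>
> 1. Generate $y$ from $u$. Draw $j$ uniformly from $\{1,\dots,w\}$. Set $\mathrm{lo}=|u|$ and $\mathrm{hi}=H$.
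> 2. While $\mathrm{hi}>\mathrm{lo}+1$, let $t=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and estimate $s(u)-s(y_{\le t})$ to within $3\theta^2$. If the estimate is below $(8j+4)\theta^2$, set $\mathrm{lo}=t$. Otherwise set $\mathrm{hi}=t$.
> 3. Estimate $V(y_{\le\mathrm{lo}})-V(u)$ to within $\theta/80$. If the estimate is positive, set $u=y_{\le\mathrm{lo}}$.
>
> Generate once more from $u$ and return the best response seen.

Bisection looks at later parts of the response, so the cut that it finds is not a stopping time. The random threshold is what lets us control the resulting bias.

### 4.2 Scanning for Detours

> **Algorithm 2: Scan.** The *checkpoints* are $H$ and the positive multiples of $\lfloor\theta^2/\epsilon^2\rfloor$ below $H$. Let $P$ be their number. Start with $u$ empty and repeat $m$ times, leaving between rounds if $|u|=H$ or if more than $8P$ inspections have been made:
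>
> 1. Generate $y$ from $u$.
> 2. Inspect the checkpoints $t>|u|$ in order, estimating $V(y_{\le t})-V(u)$ to within $\theta$. Stop at the first estimate of absolute value at least $2\theta$, or at $H$. Call this position $R$.
> 3. If the last estimate is at least $2\theta$, set $u=y_{\le R}$. Otherwise do so with probability $1/2$.
>
> Generate once more from $u$ and return the best response seen.

Accepting half of the unsuccessful stretches keeps the total amount of scanning proportional to $H$.

An exact reward model for prefixes would remove the need for estimates. Scan would then gain $\lambda$ with about $\lambda^2$ generations. For long responses, Theorem 3 shows that lacking such a model can raise this to $\lambda^6$.

## 5 A Generator with Hidden Detours

We now describe the generator for Theorem 3(2), again with $\sigma=1$. Let $C_2=3\cdot10^4$ and $S_0=2C_2$, and let $C_0$ be a large absolute constant. Set
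$$q=\Big\lfloor\frac1{C_0L^2\Psi\epsilon}\Big\rfloor,\qquad\theta=q\epsilon,\qquad B=\Big\lfloor\frac S{14\theta^2}\Big\rfloor.$$
If $q=0$, take $B=0$ instead. Otherwise choose $\delta\in[C_2\theta/S,\,2C_2\theta/S]$ to be either smaller than $\epsilon$ or a multiple of $\epsilon$. Note that $\delta\le\theta$.

The generator maintains two numbers $(V,s)$, initially $(0,1)$, and the reward is the final $V$. A *walk token* adds a mean-zero increment to $V$ and subtracts the conditional variance of that increment from $s$. The response begins with $B$ blocks.

**Blocks.** Each block aims to raise $V$ by $\delta$. Its *shortfall* $d$ is $\delta$ minus the change in $V$ so far in the block.

- If $\delta<\epsilon$, the first token moves $d$ to $\epsilon$ with probability $\delta/\epsilon$, and to $0$ otherwise. If $\delta\ge\epsilon$, the first token does nothing.
- Each of the next $5q^2$ tokens makes a fair $\pm\epsilon$ *move*, unless $d\in\{0,2\theta\}$, in which case it does nothing.

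A block is *absorbed* if it ends with $d\in\{0,2\theta\}$. It is *long* if it makes more than $q^2/4$ moves. A block that is not absorbed is long. A long block ending at $d=0$ is a detour.

**Exits.** Each block is followed by an *exit token*. Let
$$p(s)=\frac1{1+e^{16L(s-3/8)}}.$$
The response exits with probability $0$ if $s>1/2$, probability $1$ if $s\le1/4$, and probability $p(s)$ otherwise. On exit, an independent $\mathcal N(0,s)$ variable is added to $V$ and $s$ is set to $0$. Later walk tokens are still drawn, but they have no effect.

**Escape.** A response that passes all $B$ exit tokens *escapes*. It then makes fair $\pm\epsilon$ moves until $s\le1/2$, and exits.

A response that does not escape has $V\le B\delta=O(1/\theta)$ just before its exit. To escape, a policy must avoid most detours. We show that it cannot find them. They are rare, and the gradual exit rule gives little information about $s$.

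## 6 Discussion

We mention three directions. **(1) Logarithms and constants:** Our bounds differ by a factor of order $L^4$, and the constants are large. We make no claim about performance at practical budgets. **(2) Variance that can grow:** Condition (G1) excludes tokens that make a response riskier. It would be useful to know how much it can be relaxed. **(3) Reading the text:** Theorem 3(2) applies to policies that see only rewards. A learned detector of detours could be valuable even if it predicts values poorly.

## A Missing Proofs

Throughout, $\mu=0$ and $\sigma=1$. The letters $a$ and $C$ denote positive constants that may change from line to line. They may depend on $K$ only in Section A.1. We repeatedly use Ville's inequality: a nonnegative supermartingale with initial mean at most $1$ ever reaches $x$ with probability at most $1/x$.

### A.1 Proof of Theorem 3(1)

For a generation $y$ from $u$ and for $t\ge|u|$, write
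$$\Delta_t=V(y_{\le t})-V(u),\qquad A_t=s(u)-s(y_{\le t}),\qquad T(x)=\min\{t:A_t\ge x\}.$$
By (G1), $A_t$ increases from $0$ to $A_H=s(u)\le1$. Both $V$ and $V^2+s$ are martingales. Hence every stopping time $R\le H$ satisfies
$$\mathbb E\Delta_R=0,\qquad \mathbb E\Delta_R^2=\mathbb EA_R.\tag{1}$$
Applying (1) at the empty prefix with $R=T(1/2)$, and using (G2), gives $S\ge1/2$.

If $s(u)\ge3/4$, then (G2) applies to every step up to and including $T^*=T(1/4)$. We will use the standard bound $\mathbb E\max_iX_i^2\le CvL$, valid for at most $H$ centered sub-Gaussian variables with variance proxy $v$.

Assume for now that
$$\theta\ge C_1\epsilon\sqrt L\qquad\text{and}\qquad m\ge1,\tag{2}$$
where $C_1$ is large. Then $\theta\ge(2H)^{-1/2}$, so $w+1\le6L$. For small $a_1$ this gives
$$8(w+1)\theta^2m\le1/4.\tag{3}$$

We first analyze the *ideal run*, in which any estimate that misses its stated accuracy is replaced by the true value. The following lemma handles the bias of the cut.

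**Lemma 6 (Minimum over a random window).** Let $M\ge0$ satisfy $\mathbb EM\ge\theta/4$ and $\mathbb EM^2\le1$, and let $(M_t)$ be its martingale of conditional expectations. Let $T_1\le\dots\le T_{w+1}$ be bounded stopping times with $M_{T_{w+1}}=M$. Put $X_j=\min_{T_j\le t\le T_{j+1}}M_t$. Then
$$\frac1w\sum_{j=1}^w\mathbb EX_j\ge\frac\theta{30}.$$

*Proof.* Let $Q$ be the probability measure with density $M/\mathbb EM$. Under $Q$, the process $M_t$ is positive and $1/M_t$ is a supermartingale. Ville's inequality gives $Q(M_{T_j}/X_j\ge x)\le1/x$, so
$$\mathbb E_Q\log(M_{T_j}/X_j)\le1.$$
Telescoping and Jensen's inequality give
$$\sum_{j=1}^w\mathbb E_Q\log\frac{M_{T_{j+1}}}{M_{T_j}}\le\log\mathbb E_QM+\log\mathbb E_Q\frac1{M_{T_1}}\le\log\frac{\mathbb EM^2}{(\mathbb EM)^2}\le w.$$
Thus the average over $j$ of $\mathbb E_Q\log(X_j/M_{T_{j+1}})$ is at least $-2$. Also $\mathbb EX_j=\mathbb EM\cdot\mathbb E_Q[X_j/M_{T_{j+1}}]$. By Jensen's inequality again, the average of $\mathbb EX_j$ is at least $e^{-2}\theta/4\ge\theta/30$. ∎

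**Lemma 7 (One round of Bisect).** An ideal round that starts with $s(u)\ge3/4$ lowers $s(u)$ by at most $8(w+1)\theta^2$. It raises $V(u)$ by at least $\theta/80$ in expectation.

*Proof.* Put $T_i=T(8i\theta^2)$ for $i\le w+1$. By (3), $T_{w+1}\le T^*$. At the end of the search, $A_{\mathrm{lo}}<8(j+1)\theta^2$ and $A_{\mathrm{hi}}\ge8j\theta^2$. This proves the first claim. It also shows that
$$T_j\le\mathrm{hi}\le T_{j+1}.\tag{4}$$

Let $\Omega=\max_{|u|<t\le T^*}|\Delta_t-\Delta_{t-1}|$. For large $C_1$, (2) gives $\|\Omega\|_2\le\theta/400$. Let $R$ be the first time at which $|\Delta_t|\ge\theta$ or $t=T_1$. Since $|\Delta_R|\le\theta+\Omega$, (1) gives $\mathbb EA_R\le4\theta^2$. Hence $\mathbb P(R=T_1)\le1/2$. It follows that $\mathbb E|\Delta_R|\ge\theta/2$, and so $\mathbb E[\Delta_R]_+\ge\theta/4$.

Let $\rho$ be the first $t\ge T_1$ at which $\Delta_t\le0$ or $t=T_{w+1}$. Set $M=[\Delta_\rho]_+$ and $M_t=\mathbb E[M\mid y_{\le t}]$. Since $\rho\ge R$ and $[\Delta_t]_+$ is a submartingale, $\mathbb EM\ge\theta/4$. By (1), $\mathbb EM^2\le1$. So Lemma 6 applies.

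Let $\Omega^*=\max_t\mathbb E[\Omega\mid y_{\le t}]$. We claim that
$$M_t\le[\Delta_t]_++\Omega^*\qquad\text{for }T_1\le t\le T_{w+1}.$$
If $t\ge\rho$, then either $M_t=0$, or $t=\rho=T_{w+1}$ and $M_t=[\Delta_t]_+$. If $t<\rho$, then $\Delta_{\rho-1}>0$, so $M\le\Delta_\rho+\Omega$. Taking conditional expectations proves the claim.

By the claim and (4), $[\Delta_{\mathrm{lo}}]_+\ge X_j-\Omega^*-\Omega$. Doob's inequality gives $\mathbb E\Omega^*\le2\|\Omega\|_2$. Since $j$ is independent of $y$,
$$\mathbb E[\Delta_{\mathrm{lo}}]_+\ge\frac\theta{30}-\frac{3\theta}{400}\ge\frac\theta{40}.$$
Step 3 changes $V(u)$ by at least $[\Delta_{\mathrm{lo}}]_+-\theta/80$, which completes the proof. ∎

**Lemma 8 (One round of Scan).** An ideal round never lowers $V(u)$ in expectation. If it starts with $s(u)\ge3/4$, then $\mathbb E\min\{A_R,1/4\}\le CL\theta^2$, and it raises $V(u)$ by at least $\theta/8$ in expectation.

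*Proof.* The estimate at a checkpoint depends on $y$ only through the tokens up to that checkpoint. So $R$ is a stopping time once the estimates are added to the filtration, and (1) still holds.

Let $E_+$, $E_-$ and $E_0$ be the events that the last estimate is at least $2\theta$, at most $-2\theta$, or in between. On these events, respectively, $\Delta_R\ge\theta$, $\Delta_R\le-\theta$ and $|\Delta_R|\le3\theta$. Since $\mathbb E\Delta_R=0$, the expected change in $V(u)$ is $\frac12\mathbb E[\Delta_R;E_+]\ge0$. For the same reason,
$$2\,\mathbb E[\Delta_R;E_+]=\mathbb E[\Delta_R;E_+]-\mathbb E[\Delta_R;E_-]-\mathbb E[\Delta_R;E_0]\ge\theta\big(1-4\mathbb P(E_0)\big).\tag{5}$$

Now suppose that $s(u)\ge3/4$. Let $\Omega'$ be the largest absolute change of $\Delta_{t\wedge T^*}$ between a position and the last checkpoint strictly before it, counting $|u|$ as a checkpoint. Each such change is sub-Gaussian with variance proxy $\theta^2$, so $\mathbb E\Omega'^2\le CL\theta^2$. Since $|\Delta_{R\wedge T^*}|\le3\theta+\Omega'$,
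$$\mathbb E\min\{A_R,1/4\}\le\mathbb EA_{R\wedge T^*}=\mathbb E\Delta_{R\wedge T^*}^2\le CL\theta^2.$$
On $E_0$ we have $R=H$, so $A_R\ge3/4$. Hence $\mathbb P(E_0)\le4CL\theta^2\le1/8$ for small $a_1$. Now (5) finishes the proof. ∎

*Proof of Theorem 3(1).* **The ideal runs.** In Bisect, Lemma 7 and (3) keep $s(u)\ge3/4$ throughout. The final prefix therefore has expected value at least $m\theta/80$.

In Scan, sum $\min\{A_R,1/4\}$ over the rounds that start with $s(u)\ge3/4$. This sum has mean at most $CmL\theta^2\le1/16$. It is at least $1/4$ if $s(u)$ ever falls below $3/4$, so that event has probability at most $1/4$.

Each inspected stretch is accepted with conditional probability at least $1/2$, and the accepted stretches contain at most $P$ checkpoints. So the expected number of inspections is at most $2P$, and the number exceeds $8P$ with probability at most $1/4$. With probability at least $1/2$, all $m$ rounds therefore take place and start with $s(u)\ge3/4$. By Lemma 8, the final prefix has expected value at least $m\theta/16$.

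In both ideal runs, the last response thus has expected reward at least $a/(L\theta)$.

**The number of generations.** A completion of $u$ has reward with mean $V(u)$ and variance at most $1$. For the rewards $r,r'$ of two independent completions, $(r-r')^2/2$ has mean $s(u)$ and variance at most $4K$. By the median-of-means estimator, $CL/\alpha^2$ generations give any required estimate to within $\alpha$, with failure probability at most $N^{-3}$.

Bisect makes $O(mL)$ estimates of accuracy $\Omega(\theta^2)$, so it uses at most $CL/\theta^6$ generations. Scan makes at most $9P=O(S/\theta^2)$ estimates of accuracy $\theta$, so it uses at most $CSL/\theta^4$ generations. Choose
$$\theta=C'\max\Big\{\epsilon\sqrt L,\ \min\big\{(L/N)^{1/6},(SL/N)^{1/4}\big\}\Big\}\le\frac{C'\sqrt L}{\Phi},$$
with $C'$ large, and run the cheaper algorithm. It uses at most $N$ generations.

If $m=0$, then $\Phi\le CL$. The claimed bound is then negative for small $a$, and a single generation suffices. Otherwise (2) holds.

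**Estimation failures.** The real and ideal runs agree outside an event of probability at most $N^{-2}$. In the ideal run, the absolute value of any reward is at most the sum of $\max_t|\Delta_t|$ over all generations. By Doob's inequality, this sum has $L^2$ norm at most $2N$. In the real run, the best reward is at least the first reward, which has $L^2$ norm $1$. By Cauchy–Schwarz, the real gain is at least
$$\frac a{L\theta}-\frac{2N+1}N\ge\frac{a'\Phi}{L^2}-3$$
for a constant $a'>0$. ∎

### A.2 Proof of Theorem 3(2)

We begin with two facts about the generator of Section 5.

**Lemma 9.** The generator belongs to $\mathcal F(H,1,\epsilon,26)$.

*Proof.* The blocks and exit tokens occupy $B(5q^2+2)\le H/2$ positions. An escape needs at most $\lceil1/(2\epsilon^2)\rceil+1\le H/2$ more. Before the exit, each block starts with $s>1/4$ and uses at most $6\theta^2\le1/8$ of the variance. The moves after an escape also leave $s\ge0$.

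By construction, $V$ and $V^2+s$ are martingales and the final $s$ is $0$. So $V$ and $s$ are the conditional mean and variance of the reward. Condition (G1) is immediate. While $s>1/2$, all increments are at most $\epsilon$ in absolute value, so Hoeffding's lemma gives (G2).

Since $e^x\le1+x+(e-2)x^2$ for $|x|\le1$, and $e-2\ge1/2$, both processes $\exp(\pm V+(e-2)s)$ are supermartingales. Using $x^4\le24(\cosh x-1)$, we obtain (G3) with $K=24(e^{e-2}-1)<26$. ∎

Until the last step of the proof, assume that $q\ge1$. Put $\beta=\delta/(6\theta)$. Since $B\ge S/(28\theta^2)$,
$$\beta B\ge\frac{C_2}{168\theta^2}>\frac{160}{\theta^2}.\tag{6}$$

**Lemma 10.** For each $d_0\in\{0,2\theta\}$, a freshly drawn block is long and ends at shortfall $d_0$ with probability at least $\beta$.

*Proof.* By the gambler's ruin formulas, the shortfall reaches $\theta$ before $0$ with probability $\delta/\theta$. Conditionally on this, the expected number of moves is at most $q^2/3$. So it takes at most $q^2$ moves with conditional probability at least $2/3$.

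Starting from $\theta$, the number $\tau$ of moves needed to reach $\{0,2\theta\}$ has mean $q^2$. Markov's inequality gives $\mathbb P(\tau>4q^2)\le1/4$, and Kolmogorov's inequality gives $\mathbb P(\tau\le q^2/4)\le1/4$. By symmetry, the endpoint is uniform and independent of $\tau$. The required probability is therefore at least $\frac\delta\theta\cdot\frac23\cdot\frac12\cdot\frac12=\beta$. ∎

**The smoothed run.** Fix a policy. It is convenient to alter the process in three ways:

- the exit probability is $p(s)$ for every $s$;
- the reward on exit is drawn from $\mathcal N(V,\max\{s,1/8\})$;
- the run halts at the first escape.

The exit probabilities change by at most $e^{-2L}$, and at most $NH$ exit decisions are drawn. In the original process, $s\ge1/8$ at every exit decision. So the two runs can be coupled to agree up to the first escape, except with probability $e^{-L}$. Lemmas 11–13 concern the smoothed run.

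**The tree of blocks.** Two generations pass through the same *node* at depth $b$ if they share, by inheritance, all tokens through the last walk token of block $b$. The nodes form a tree with its root at depth $0$. This tree is determined by the policy's choices. We identify a non-root node with its block. Sibling nodes may share an initial segment of their blocks.

Let $n_t(e)$ count the generations among the first $t$ that pass through $e$. Put
$$k=\lceil NL\theta^2\rceil,\qquad k'=\frac{2N}B\le\frac{56N\theta^2}S\le k.$$
A node $e$ with parent $x$ is *quiet* at time $t$ if
$$n_t(e)\le k\qquad\text{and}\qquad n_t(x)-n_t(e)<k'.$$

Alongside the run, draw a *ghost* copy of all walk tokens. The ghost has the same pattern of inheritance and independent randomness, and it has no influence on the run.

Fix a node $x$ at depth $b-1$ and a time $t$. Let $\xi$ consist of the block-$b$ walk tokens of all generations through $x$ so far, and let $\xi'$ be their ghosts. Let $\mathcal L(\xi)>0$ be the product of the probabilities of all exit decisions and the densities of all rewards drawn so far. We view it as a function of $\xi$, with the other walk tokens, the exit decisions and the rewards held fixed.

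**Lemma 11 (Quiet nodes carry little information).** There is an event $\mathcal A$ of probability at least $1-e^{-5L}$ on which the following holds for every $t$ and every node $e$ with parent $x$. If $e$ is quiet at time $t$ and ends at the same shortfall as its ghost, then $\mathcal L(\xi')\ge\mathcal L(\xi)/2$.

*Proof.* In each generation, draw the new real and ghost walk tokens first. Then draw the exit decisions and the reward in order. Replacing $\xi$ by $\xi'$ changes $s$ by at most $5\theta^2$ at each affected draw. It changes $V$ by an amount $g$ with $|g|\le2\theta$. Both changes are known before the draw. Let $\gamma=12L$. The smallness conditions used below hold when $C_0$ is large.

Consider an exit decision with log-odds $z$, exit probability $p$ and ghost log-odds $z+\eta$. Here $|\eta|\le80L\theta^2\le1/\gamma$. Let $\psi(z)=\log(1+e^z)$. The $\gamma$-th power of the real-to-ghost likelihood ratio has conditional mean
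$$\exp\big(\psi(z-\gamma\eta)-\psi(z)+\gamma(\psi(z+\eta)-\psi(z))\big)\le\exp(3\gamma^2\eta^2p)\le\exp(CL^4\theta^4p).$$
We used Taylor's theorem and the bound $\psi''\le\psi'\le3p$ on $[z-1,z+1]$.

Now consider a reward with real variance $v\in[1/8,1]$ and ghost variance $v(1+\zeta)$. Here $|\zeta|\le40\theta^2$, so $(1+\gamma)|\zeta|\le1/2$. A Gaussian integral shows that the corresponding conditional mean is
$$\sqrt{\frac{(1+\zeta)^{1+\gamma}}{1+(1+\gamma)\zeta}}\;\exp\Big(\frac{\gamma(1+\gamma)g^2}{2v(1+(1+\gamma)\zeta)}\Big)\le\exp\big(CL^2(\theta^4+g^2)\big).$$

Let $\Gamma$ be the sum of the final exponents in these two displays over the affected draws. For each $x$, started when $x$ is created, the process $(\mathcal L(\xi)/\mathcal L(\xi'))^\gamma e^{-\Gamma}$ is a supermartingale with initial value $1$. Parent nodes can be labeled by their depth and the generation that created them, so there are at most $NB$ such processes.

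Let $\mathcal A$ be the event that none of these processes reaches $e^{6L}$, and that in every generation the exit probabilities of the new decisions sum to at most $6L+1$. In a given generation, the second requirement fails with probability at most $e^{-6L}$. This follows from Ville's inequality, because $e^p(1-p)\le1$. Therefore
$$\mathbb P(\mathcal A^c)\le N(B+1)e^{-6L}\le e^{-5L}.$$

Under the hypotheses of the lemma, at most $2k$ generations are affected. Those through $e$ have $g=0$, so fewer than $k'$ have $g\ne0$. On $\mathcal A$ this gives
$$\Gamma\le C\big(kL^5\theta^4+k'L^2\theta^2\big)\le C\Big(NL^6\theta^6+L^5\theta^4+\frac{NL^2\theta^4}S\Big)\le1.$$
The last step uses $N\le\Psi^6$, $N/S\le\Psi^4$ and $\theta\le1/(C_0L^2\Psi)$, with $C_0$ large. Hence $\mathcal L(\xi)/\mathcal L(\xi')\le e^{(6L+1)/\gamma}\le2$. ∎

**Opening nodes.** For the analysis, we reveal blocks in the following order. After generation $t$, move down its path and *open* every unopened non-root node $e$ with $n_t(e)=k$. If generation $t$ escapes, open all unopened non-root nodes on its path. Opening a node reveals its walk tokens to the analyst only.

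Let $\mathcal G_{t,b}$ be generated by the policy's seed, the outcomes of the first $t$ generations, and the blocks opened before depth $b$ of generation $t$ is processed. An outcome is a reward or an escape. These $\sigma$-fields increase in lexicographic order. Whether a node is opened at step $(t,b)$, and whether it is quiet then, are both $\mathcal G_{t,b}$-measurable.

**Lemma 12 (Quiet nodes are often long).** With probability at least $1-e^{-4L}$, whenever a quiet node $e$ is opened at a step $(t,b)$,
$$\mathbb P(e\text{ is long}\mid\mathcal G_{t,b})\ge\beta/4.$$

*Proof.* Work on the event that a quiet node $e$, with parent $x$, is opened at step $(t,b)$. Let $\mathcal H$ record the seed, the exit decisions, the rewards and all real walk tokens other than $\xi$, up to time $t$. No sibling of $e$ has been opened, since such a sibling would carry at least $k\ge k'$ generations. So on this event, $\mathcal H$ contains all the information in $\mathcal G_{t,b}$.

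The seed and the rewards determine the pattern of inheritance. Let $\nu_0$ be the law of $\xi$ when that pattern is fixed in advance. Under $\nu_0$, each single block is distributed as a freshly drawn block.

The probability of a walk token depends only on earlier tokens of its own block. So the joint density of the run depends on $\xi$ only through the factor $\nu_0(\xi)\mathcal L(\xi)$. Given $\mathcal H$, the law of $\xi$ is therefore $\nu\propto\mathcal L\,\nu_0$, while $\xi'$ is independent of $\xi$ and has law $\nu_0$. It follows that for every set $E$,
$$\nu(E)=\mathbb E\Big[\mathbf 1\{\xi'\in E\}\frac{\mathcal L(\xi')}{\mathcal L(\xi)}\,\Big|\,\mathcal H\Big].$$

Take $E$ to be the event that $e$ is long and absorbed. Restrict the expectation to $\mathcal A$ and to the case where $e$ and its ghost end at the same shortfall. Lemmas 10 and 11 give
$$\nu(e\text{ is long and absorbed})\ge\tfrac12\big(\beta\,\nu(e\text{ is absorbed})-\mathbb P(\mathcal A^c\mid\mathcal H)\big).$$
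A block that is not absorbed is long. Adding this case and averaging gives
$$\mathbb P(e\text{ is long}\mid\mathcal G_{t,b})\ge\tfrac12\big(\beta-\mathbb P(\mathcal A^c\mid\mathcal G_{t,b})\big).$$
By Ville's inequality, the martingale $\mathbb P(\mathcal A^c\mid\mathcal G_{t,b})$ ever exceeds $\beta/2$ with probability at most $2e^{-5L}/\beta$. By (6), $\beta\ge1/H$, so this probability is at most $e^{-4L}$. ∎

**Lemma 13 (Escapes contain many long blocks).** With probability at least $1-2e^{-2L}$, no generation escapes with at most $4/\theta^2$ long blocks.

*Proof.* The opened nodes and the root form a subtree. Distinct leaves of this subtree carry disjoint sets of generations. Every leaf, except possibly one on the escaping path, carries at least $k$. So the number of leaves is at most
$$\frac Nk+1\le\frac2{L\theta^2}.$$

Partition the opened nodes into *chains*. The first child of an opened node to be opened joins its parent's chain. Every other opened node starts a new chain. Each chain ends at a leaf, and a path from the root meets each chain in an initial segment, possibly empty.

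For an opened node $e$, put $Z_e=\beta/8-\mathbf 1\{e\text{ is long}\}$ if $e$ is quiet when opened and its conditional probability of being long is at least $\beta/4$. Otherwise put $Z_e=0$. In the first case,
$$\mathbb E[\exp(Z_e)\mid\mathcal G_{t,b}]\le\exp(\beta/8)\,(1-\beta/8)\le1.$$
Number the chains in order of creation. Membership in a chain is known before a node is opened. So for each chain, the exponential of the running sum of $Z_e$ is a supermartingale.

There are at most $N$ chains. By Ville's inequality, all running sums stay below $3L$, except with probability $Ne^{-3L}\le e^{-2L}$. In that case, every opened path from the root satisfies
$$\sum_eZ_e\le3L\cdot\frac2{L\theta^2}=\frac6{\theta^2}.\tag{7}$$

Now take an escaping path. All $B$ of its nodes are opened, each at a time when $n_t(e)\le k$. If a node is not quiet at that time, then at least $k'$ generations pass through its parent but not through it. These sets of generations are disjoint for different nodes of the path. So at most $N/k'=B/2$ of the nodes are not quiet when opened.

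On the event of Lemma 12, an escaping path with at most $4/\theta^2$ long blocks would therefore have
$$\sum_eZ_e\ge\frac{\beta B}{16}-\frac4{\theta^2}>\frac6{\theta^2},$$
by (6). This contradicts (7). ∎

*Proof of Theorem 3(2).* Every reward is the value just before the exit plus a Gaussian term of variance at most $1$. Each generation draws at most one new such term. So the expected maximum of the positive parts of these terms is at most $\sqrt{2\log(N+1)}\le\sqrt{2L}$.

Suppose that $q=0$. The value before the exit is at most $2/\epsilon$. Also $1/\epsilon<C_0L^2\Psi$, so $1/\epsilon\le C_0L^2\Phi$. Since $\Phi\ge1$, the claim follows.

Suppose that $q\ge1$. Then $\Phi=\Psi$ and $1/\theta\le2C_0L^2\Phi$. A long block uses more than $\theta^2/4$ of the variance. So in the original process, an escaping response has at most $4/\theta^2$ long blocks. By Lemma 13 and the coupling, an escape occurs with probability at most $3e^{-L}=1/(NH)$.

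The value before the exit is at most $B\delta\le C_2/\theta$ without an escape, and it is always at most $H$. The gain is therefore at most
$$\frac{C_2}\theta+1+\sqrt{2L}\le CL^2\Phi.\qquad∎$$

### A.3 Proof of Corollary 4

The tower property for $\mathbb E[e^{\lambda r}\mid u]$ gives, for all real $\lambda$,
$$\mathbb E\Big[\exp\Big(\lambda\big(V(u')-V(u)\big)+\frac{\lambda^2}2\big(s(u')-s(u)\big)\Big)\,\Big|\,u\Big]=1.$$
Letting $\lambda\to\infty$ and applying Fatou's lemma shows that $s(u')\le s(u)$ almost surely. This is (G1). Since $s(u')-s(u)\ge-\epsilon^2$, the same identity gives (G2). Condition (G3) holds with $K=3$.

Write $\ell=\log(3H)$ and take $N=\lfloor C\ell^{12}\log^3n\rfloor$. The hypothesis and $S\ge1/2$ give $\log n\le2H$, so $L\le(20+\log C)\ell$. Choose $C$ large and then $a$ small. Both $N^{1/6}/L^2$ and $1/(\epsilon L^2)$ then exceed any prescribed constant multiple of $\sqrt{\log n}$. Theorem 3(1) now gives gain at least $\sqrt{2\log n}$.

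Finally, let a flat policy see rewards $r_1,\dots,r_T$, with $\mathbb ET=n$. For $\lambda>0$, Jensen's inequality and Wald's identity give
$$\exp\Big(\lambda\,\mathbb E\max_{i\le T}r_i\Big)\le\mathbb E\sum_{i\le T}e^{\lambda r_i}=ne^{\lambda^2/2}.$$
Taking $\lambda=\sqrt{2\log n}$ bounds its gain by $\sqrt{2\log n}$. ∎
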